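# A second-moment proof of the convergence rates for functional semiparametric additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Sang, Lockhart and Cao on the empirical-norm convergence rate of the COSSO estimator in a functional semiparametric additive model. As in their theorem, the scaled principal component scores are known and the numbers of covariates are fixed. The proof combines a sine expansion, one orthogonal projection and Markov's inequality, and uses no empirical process theory. It requires only that, given the covariates, the errors be centered and uncorrelated with bounded variances. For iid covariates satisfying the original second-moment and nondegeneracy condition, we also recover the separate rates for the parametric and nonparametric parts, without assuming compact support of the scalar covariates.

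*MSC:* 62G08

*Keywords:* Additive model; COSSO; Functional data analysis; Partially linear model; Rate of convergence

## 1. Introduction

Regression on a functional covariate is often carried out through its functional principal component (FPC) scores. Müller and Yao [6] let the mean response be an additive function of these scores. Zhu et al. [18] selected and smoothed the additive components with the COmponent Selection and Smoothing Operator (COSSO) of Lin and Zhang [3], whose penalty is a sum of unsquared Sobolev norms. Sang et al. [10] added a linear term in scalar covariates. Their main theorem assumes known scores and sub-Gaussian errors. It states that a suitably tuned estimator converges at the rate $n^{-\ell/(2\ell+1)}$ when the components have smoothness $\ell$, and at the rate $n^{-1/2}$ when they all vanish. Our aim is to prove this theorem by elementary means.

With a quadratic penalty, the estimator is linear in the responses and its bias and variance can be computed directly; see Wahba [15]. The COSSO estimator is nonlinear, and the usual route to its rate has three stages. One bounds the metric entropy of a Sobolev ball [1], converts this into an exponential inequality by chaining, and then peels over the possible sizes of the error. This method is developed in van de Geer [13, Chapter 10]. Mammen and van de Geer [4] used it for partially linear models, and Lin and Zhang [3] relied on it for the additive COSSO. For related high-dimensional estimators with two penalties, Tan and Zhang [12] worked with entropy and Raskutti et al. [8] with localized kernel complexities. The proofs of [10] are in an online supplement that we have not consulted, so our point of comparison is this established method.

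The closest precedents for our argument concern $L_1$ penalties. Van de Geer [14] showed that chaining and peeling can be avoided there at the price of a logarithmic factor. Dalalyan et al. [2] projected the noise onto a small subspace and let the Lasso penalty absorb the remainder. Ortelli and van de Geer [7, Theorems 2.2 and 3.4] developed this device for trend filtering with Gaussian errors and obtained the minimax rate up to a logarithm. Wang et al. [16] used a related splitting on graphs. We take the projection device from these papers. For a Sobolev penalty, the remainder is controlled by a sum of squares in place of a maximum, so its expectation can be computed term by term. That computation is familiar from Mendelson's work on kernel classes [5].

Combining the two ideas has three benefits. First, the theorem of [10] follows, with no logarithmic loss, from a single lemma proved in a few lines; entropy, chaining, peeling and exponential inequalities are all unnecessary. Second, bounded variances replace sub-Gaussian tails, and the theorem needs no condition on the distribution of the covariates. Third, the corollary of [10] on the two parts of the model holds without its compact support assumption.

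Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses them. Complete proofs are in Appendix A.

## 2. Model and estimation method

### 2.1. Functional semiparametric additive model

Let $\xi_1,\dots,\xi_d$ be the leading FPC scores of a random curve, with variances $\lambda_1,\dots,\lambda_d$. The scaled scores are $\zeta_j=\Phi(\xi_j/\sqrt{\lambda_j})$, where $\Phi$ is the standard normal distribution function. We use only the fact that $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_d)^\top$ lies in $[0,1]^d$. With scalar covariates $\boldsymbol z_i\in\mathbb R^p$, the observations satisfy

$$
y_i=f_0(\boldsymbol\zeta_i)+\boldsymbol\alpha_0^\top\boldsymbol z_i+\epsilon_i,\qquad i=1,\dots,n .
$$

The integers $d\ge1$, $p$ and $\ell\ge1$ are fixed. Let $H$ consist of the functions $h$ on $[0,1]$ such that $h,\dots,h^{(\ell-1)}$ are absolutely continuous and $h^{(\ell)}\in L^2$, with

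$$
\|h\|^2=\sum_{\nu=0}^{\ell-1}\Big\{\int_0^1h^{(\nu)}\Big\}^2+\int_0^1\{h^{(\ell)}\}^2 .
$$

Let $\mathscr F^d$ be the space of functions $f(\boldsymbol\zeta)=b+\sum_{j=1}^df_j(\zeta_j)$ with $b\in\mathbb R$, $f_j\in H$ and $\int_0^1f_j=0$. This representation is unique, and

$$
J(f)=\|f_1\|+\dots+\|f_d\|
$$

is a seminorm. We assume that $f_0\in\mathscr F^d$. Let $\mathscr G$ be the space of functions $g=f+\boldsymbol\alpha^\top\boldsymbol z$ with $f\in\mathscr F^d$ and $\boldsymbol\alpha\in\mathbb R^p$. Put $J(g)=J(f)$ and $g_0=f_0+\boldsymbol\alpha_0^\top\boldsymbol z$.

### 2.2. Estimation method

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. In such expressions a function stands for its vector of values at the observed covariates. The Euclidean norm is denoted by $\|\cdot\|_E$.

Given a nonrandom $\tau_n>0$, the estimator $\hat g_n=\hat f_n+\hat{\boldsymbol\alpha}^\top\boldsymbol z$ is any measurable choice of

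$$
\hat g_n\in\operatorname*{arg\,min}_{g\in\mathscr G}\ \big\{\|y-g\|_n^2+\tau_n^2J(g)\big\}. \tag{1}
$$

We use only that the criterion is no larger at $\hat g_n$ than at $g_0$.

## 3. Asymptotic properties

Put $\boldsymbol z^\star=\boldsymbol z-\mathrm E(\boldsymbol z\mid\boldsymbol\zeta)$. Sang et al. [10] consider iid observations under the following assumptions.

**(A.1)** The error is centered and independent of the covariates $(\boldsymbol\zeta,\boldsymbol z)$, and $\boldsymbol z$ is integrable.

**(A.2)** The matrices $\operatorname{var}\{\mathrm E(\boldsymbol z\mid\boldsymbol\zeta)\}$ and $\Sigma=\operatorname{var}(\boldsymbol z^\star)$ are finite, and $\Sigma$ is positive definite.

**(A.3)** For some constants $K$ and $\sigma_0$, $K^2(\mathrm Ee^{\epsilon_i^2/K^2}-1)\le\sigma_0^2$.

We read the independence in (A.1) in the usual joint sense. Remark 1 in the Appendix covers the reading in which $\epsilon$ is independent of $\boldsymbol\zeta$ and of $\boldsymbol z$ separately.

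Since $x\le e^x-1$, Assumptions (A.1) and (A.3) imply the following weaker condition with $\sigma^2=\sigma_0^2$.

**(V)** Conditionally on all the covariates, $\epsilon_1,\dots,\epsilon_n$ are centered and uncorrelated, with variances at most a constant $\sigma^2\in(0,\infty)$.

**Theorem 1.** *Suppose that (V) holds, as it does for iid observations satisfying (A.1)–(A.3).*

*(i) If $0<J(f_0)<\infty$ and $\tau_n^{-1}=n^{\ell/(2\ell+1)}\{J(f_0)\}^{(2\ell-1)/(4\ell+2)}$, then*

$$
\|\hat g_n-g_0\|_n=\{J(f_0)\}^{1/(2\ell+1)}O_P\{n^{-\ell/(2\ell+1)}\},\qquad J(\hat f_n)=J(f_0)\,O_P(1).
$$

*(ii) If $J(f_0)=0$ and $\tau_n^{-1}=n^{1/4}$, then*

$$
\|\hat g_n-g_0\|_n=O_P(n^{-1/2}),\qquad J(\hat f_n)=O_P(n^{-1/2}).
$$

The conclusions are those of [10, Theorem 1]. The exponent in (i) appears there as $-\ell(2\ell+1)$, which is a misprint: the intercept is unpenalized, so the residuals sum to zero and $\|\hat g_n-g_0\|_n\ge|n^{-1}\sum_i\epsilon_i|$. Our proof also shows that, at any given probability level, the implied constants depend only on $\ell,d,p$ and $\sigma$, provided $nJ(f_0)^2\ge1$ in case (i).

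**Corollary 1.** *Suppose that (V) holds and that the covariates are iid, with $\boldsymbol z$ integrable and (A.2) satisfied. Then $\|\hat f_n-f_0\|_n$ and $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0\|_E$ are both $O_P\{n^{-\ell/(2\ell+1)}\}$ in case (i), and both $O_P(n^{-1/2})$ in case (ii).*

This contains [10, Corollary 1], which also assumes that $\boldsymbol z$ has compact support and gives the rate $n^{-\ell/(2\ell+1)}$ in both cases. Theorem 1 is proved in Appendix A.1 and Corollary 1 in Appendix A.2.

## 4. Conclusions and discussions

The rates in Theorem 1 come from one trade-off. Fitting the linear part and the first $m$ frequencies of each component costs a squared error of order $m/n$. The noise in the remaining frequencies has size $(m^{1-2\ell}/n)^{1/2}$ per unit of $J$, and the penalty absorbs it once this is small compared with $\tau_n^2$. The two cases of the theorem correspond to $m$ of order $\{nJ(f_0)^2\}^{1/(2\ell+1)}$ and to bounded $m$.

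The projection acts in $\mathbb R^n$, and we use only its rank and the fact that it does not increase length. This is why the design may be arbitrary. In particular, the scalar covariates merely add $p$ to a dimension count. Under (V), Assumption (A.2) is needed only to tell the two parts of the fit apart.

Our finite-sample bound, (6) below, has a polynomial tail, which suffices for all the $O_P$ statements of [10]. As in that paper, the scores are treated as known. Wong et al. [17] study partially linear functional additive models with estimated scores.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

For $k\ge1$, let

$$
\phi_k(t)=\sqrt2\,(\pi k)^{-\ell}\sin(\pi kt-\pi\ell/2).
$$

Then $|\phi_k|\le k^{-\ell}$, and the derivatives $\phi_k^{(\ell)}(t)=\sqrt2\sin(\pi kt)$ form an orthonormal basis of $L^2[0,1]$. For $h\in H$, let $c_k$ be the coefficients of $h^{(\ell)}$ in this basis. Integrating $\ell$ times gives

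$$
h=q+\sum_{k\ge1}c_k\phi_k,\qquad \sum_{k\ge1}c_k^2\le\|h\|^2, \tag{2}
$$

where $q$ is a polynomial of degree less than $\ell$. Termwise integration is valid because the original series converges in $L^2$, and each integrated series converges uniformly since $\sum_k|c_k|/k<\infty$.

**Lemma 1.** *Under (V), for each integer $m\ge1$ there are random variables $A,B\ge0$ such that*

$$
\langle\epsilon,g\rangle_n\le A\|g\|_n+BJ(g)\quad\text{for all }g\in\mathscr G, \tag{3}
$$

$$
\mathrm EA^2\le\frac{\sigma^2\{p+d(\ell+m)\}}{n},\qquad \mathrm EB^2\le\frac{\sigma^2d\,m^{1-2\ell}}{n}. \tag{4}
$$

*Proof.* Condition on the covariates, and write $\phi_{jk}$ for the function $\phi_k(\zeta_j)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors of values of

$$
z_1,\dots,z_p,\qquad \zeta_j^{\nu}\quad(j\le d,\ 0\le\nu<\ell),\qquad \phi_{jk}\quad(j\le d,\ k\le m).
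$$

Its rank is at most $p+d(\ell+m)$. Given $g\in\mathscr G$, expand each component $f_j$ by (2), with coefficients $c_{jk}$. Then $\sum_{j,k}c_{jk}^2\le J(g)^2$. Since $I-\Pi$ annihilates all the listed vectors,

$$
\langle\epsilon,g\rangle_n=\langle\Pi\epsilon,g\rangle_n+\sum_{j=1}^d\sum_{k>m}c_{jk}\,\langle\epsilon,(I-\Pi)\phi_{jk}\rangle_n .
$$

The Cauchy–Schwarz inequality gives (3) with

$$
A=\|\Pi\epsilon\|_n,\qquad B^2=\sum_{j=1}^d\sum_{k>m}\langle\epsilon,(I-\Pi)\phi_{jk}\rangle_n^2 .
$$

By (V), $\mathrm E\langle\epsilon,v\rangle_n^2\le\sigma^2\|v\|_n^2/n$ for each fixed $v\in\mathbb R^n$. Summing over a $\langle\cdot,\cdot\rangle_n$-orthonormal basis of the range of $\Pi$ gives the first bound in (4). The second follows from $\|(I-\Pi)\phi_{jk}\|_n\le\|\phi_{jk}\|_n\le k^{-\ell}$ and $\sum_{k>m}k^{-2\ell}\le m^{1-2\ell}$. ∎

*Proof of Theorem 1.* Write $\Delta=\hat g_n-g_0$ and $J_0=J(f_0)$. Comparing the criterion (1) at $\hat g_n$ and at $g_0$ gives

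$$
\|\Delta\|_n^2+\tau_n^2J(\hat f_n)\le2\langle\epsilon,\Delta\rangle_n+\tau_n^2J_0 .
$$

On the event $4B\le\tau_n^2$, inequality (3) yields

$$
2\langle\epsilon,\Delta\rangle_n\le2A^2+\tfrac12\|\Delta\|_n^2+\tfrac12\tau_n^2\{J(\hat f_n)+J_0\},
$$

and therefore

$$
\|\Delta\|_n^2+\tau_n^2J(\hat f_n)\le4A^2+3\tau_n^2J_0 . \tag{5}
$$

Put $r_n=(n\tau_n^4)^{-1/(2\ell-1)}$, fix $L\ge1$, and take $m=\lceil Lr_n\rceil$ in Lemma 1. By Markov's inequality and (4),

$$
\Pr(4B>\tau_n^2)\le\frac{16\sigma^2d\,m^{1-2\ell}}{n\tau_n^4}\le16\sigma^2d\,L^{1-2\ell}\le\frac{16\sigma^2d}{L}.
$$

Likewise, $A^2$ exceeds $L$ times its bound in (4) with probability at most $1/L$. Hence, with probability at least $1-(1+16\sigma^2d)/L$,

$$
\|\Delta\|_n^2+\tau_n^2J(\hat f_n)\le\frac{4L\sigma^2\{p+d(\ell+1+Lr_n)\}}{n}+3\tau_n^2J_0 . \tag{6}
$$

As $L$ is arbitrary, the left side is $O_P\{(1+r_n)/n+\tau_n^2J_0\}$.

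In case (i), $r_n=(nJ_0^2)^{1/(2\ell+1)}$, which is at least $1$ once $nJ_0^2\ge1$, and

$$
r_n/n=\tau_n^2J_0=J_0^{2/(2\ell+1)}n^{-2\ell/(2\ell+1)} .
$$

Thus $\|\Delta\|_n^2$ and $\tau_n^2J(\hat f_n)$ are both $O_P(\tau_n^2J_0)$, which proves (i).

In case (ii), $r_n=1$ and $J_0=0$. Thus $\|\Delta\|_n^2+n^{-1/2}J(\hat f_n)=O_P(n^{-1})$, which proves (ii). ∎

### A.2. Proof of Corollary 1

We separate the two parts by correlating with $\boldsymbol z^\star$. This is the partialling-out idea of Robinson [9] and Speckman [11].

**Lemma 2.** *Let the covariates be iid, with $\boldsymbol z$ integrable and (A.2) satisfied. There are random variables $C_n=O_P(1)$ such that, with probability tending to one, every $g=f+\boldsymbol\alpha^\top\boldsymbol z\in\mathscr G$ satisfies*

$$
\|\boldsymbol\alpha\|_E+\|f\|_n\le C_n\{\|g\|_n+n^{-1/2}J(f)\}.
$$

*Proof.* Let $\bar{\boldsymbol z}^\star=n^{-1}\sum_i\boldsymbol z_i^\star$ and $\boldsymbol w_i=\boldsymbol z_i^\star-\bar{\boldsymbol z}^\star$. Define

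$$
S_n=\frac1n\sum_{i=1}^n\boldsymbol w_i\boldsymbol z_i^\top,\qquad \boldsymbol U_j(t)=\frac1n\sum_{i=1}^n\boldsymbol w_i\,1(t<\zeta_{ij}).
$$

Since $\sum_i\boldsymbol w_i=\boldsymbol 0$ and $f(\boldsymbol\zeta)=f(\boldsymbol 0)+\sum_j\int_0^11(t<\zeta_j)f_j'(t)\,\mathrm dt$, we have

$$
S_n\boldsymbol\alpha=\frac1n\sum_{i=1}^n\boldsymbol w_i\,g(\boldsymbol\zeta_i,\boldsymbol z_i)-\sum_{j=1}^d\int_0^1\boldsymbol U_j(t)f_j'(t)\,\mathrm dt . \tag{7}
$$

Both $\bar{\boldsymbol z}^\star$ and $n^{-1}\sum_i\boldsymbol z_i^\star1(t<\zeta_{ij})$ are averages of centered iid vectors, because $\mathrm E(\boldsymbol z^\star\mid\boldsymbol\zeta)=\boldsymbol 0$. Each has mean squared norm at most $\operatorname{tr}(\Sigma)/n$. Hence $\mathrm E\|\boldsymbol U_j(t)\|_E^2\le4\operatorname{tr}(\Sigma)/n$, and

$$
U=\Big\{\sum_{j=1}^d\int_0^1\|\boldsymbol U_j(t)\|_E^2\,\mathrm dt\Big\}^{1/2}=O_P(n^{-1/2}).
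$$

An absolutely continuous $v$ on $[0,1]$ satisfies $|v-\int v|\le\int|v'|$, so $\int v^2\le(\int v)^2+\int(v')^2$. Applying this successively to $f_j',\dots,f_j^{(\ell-1)}$ gives $\int(f_j')^2\le\|f_j\|^2$; for $\ell=1$ this is immediate. The Cauchy–Schwarz inequality in (7) now gives

$$
\|S_n\boldsymbol\alpha\|_E\le\Big(\frac1n\sum_{i=1}^n\|\boldsymbol w_i\|_E^2\Big)^{1/2}\|g\|_n+UJ(f).
$$

Moreover,

$$
\|f\|_n\le\|g\|_n+\Big(\frac1n\sum_{i=1}^n\|\boldsymbol z_i\|_E^2\Big)^{1/2}\|\boldsymbol\alpha\|_E .
$$

By (A.2), $\boldsymbol z$ has finite second moments. The law of large numbers shows that both averages in parentheses are $O_P(1)$, and that $S_n$ converges in probability to the invertible matrix $\mathrm E(\boldsymbol z^\star\boldsymbol z^\top)=\Sigma$. Neither these quantities nor $U$ depend on $g$, so the lemma follows. ∎

*Proof of Corollary 1.* Apply Lemma 2 to $g=\hat g_n-g_0$. Theorem 1 gives $J(\hat f_n-f_0)=O_P(1)$ in both cases, so

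$$
\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0\|_E+\|\hat f_n-f_0\|_n=O_P(1)\,\|\hat g_n-g_0\|_n+O_P(n^{-1/2}).
$$

The rates in Theorem 1 complete the proof. ∎

**Remark 1.** For iid observations under (A.1)–(A.3), the rates in Theorem 1 and Corollary 1 remain valid if $\epsilon$ is only independent of $\boldsymbol\zeta$ and of $\boldsymbol z$ separately.

To see this, apply Lemma 1 without the scalar covariates, conditioning on the scores alone. This gives (3) on $\mathscr F^d$. Independence of $\epsilon$ and $\boldsymbol z$ gives $D_n=\|n^{-1}\sum_i\epsilon_i\boldsymbol z_i\|_E=O_P(n^{-1/2})$. By Lemma 2, with probability tending to one, (3) then holds on all of $\mathscr G$ with $A$ and $B$ replaced by

$$
A'=C_n(A+D_n),\qquad B'=B+n^{-1/2}A' .
$$

For fixed $L$ and $m=\lceil Lr_n\rceil$, both cases of the theorem give $(A')^2=O_P(r_n/n)$ and $n^{-1/2}A'=o_P(\tau_n^2)$. Hence

$$
\limsup_{n\to\infty}\Pr(4B'>\tau_n^2)\le\limsup_{n\to\infty}\Pr(8B>\tau_n^2)\le64\sigma^2d/L .
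$$

Since $L$ is arbitrary, (5) with $A'$ in place of $A$ yields the same rates. The proof of Corollary 1 is unchanged.
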